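# The Order-Two Barrier: A Welch Bound for Deep Unfolding Networks of Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep unfolding networks (DUNs) for sparse recovery become faster when the forward Euler step is replaced by a two-step scheme, but they gain little from a third step. We determine how much can be gained from the order, the learned weights and the design of the measurement matrix together. Let each of $n$ coordinates be nonzero with probability $p$, and take $\delta n$ measurements, where $p<\delta<1$. We prove that once the activations follow the support, $T$ layers leave at least a fraction of order $\rho^{2T}/T$ of the mean squared error, where $\rho^2=p(1-\delta)/(\delta(1-p))$. The inequality is nonasymptotic and holds for every measurement matrix, every order and width, and weights of any size. For $T=1$ it is the Welch bound. A tied second-order network with closed-form parameters attains the exponent $\rho$ on Gaussian matrices, so this exponent is exact. For bounded weights and fixed depth, the barrier survives adaptive parameters and a small linear number of false positives. We also find the exact minimax rate from a zero start in the standard coherence model without false positives. There, order one is already optimal.

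## Introduction

We study the recovery of a sparse signal $x_*\in\mathbb R^n$ from $y=\Phi x_*\in\mathbb R^m$ with $m<n$. The usual model is

$$\min_{x\in\mathbb R^n}\ \tfrac12\|y-\Phi x\|_2^2+\lambda\|Dx\|_1. \tag{1}$$

An orthogonal basis $D$ can be absorbed into $\Phi$, so we take $D=I$. A deep unfolding network turns the iterations of a solver for (1) into layers and learns their parameters (Gregor and LeCun 2010).

Kong et al. (2022) viewed a DUN as the Euler discretization of an ordinary differential equation and replaced it by a linear multi-step scheme. They call the result the HNO architecture, and they call the number of steps its order. In their experiments, order two is much better than order one, while order three adds little. Their theory states that order two almost squares the contraction factor.

### Upper and Lower Bounds for Deep Unfolding

Chen et al. (2018) and Liu et al. (2019) proved that LISTA converges with factor $c=(2s-1)\mu$ per layer, where $s$ is the sparsity and $\mu$ is the generalized coherence. Gates (Wu et al. 2020) and adaptive momentum (Chen et al. 2021) give further improvements.

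Lower bounds are scarcer. Liu et al. (2019) proved one for first-order networks without false positives, under a singular value condition on the weights. Its factor per layer is of order $3^{-s}$.

Sharp bounds are known for message passing. Bayes AMP is optimal among first-order methods on Gaussian matrices (Celentano, Montanari, and Wu 2020; Montanari and Wu 2022). Bayes OAMP is optimal among long-memory schemes on orthogonally invariant matrices (Takeuchi 2021). These theorems cover the nonlinear transient, which our main bound does not. However, they fix a random ensemble, exclude freely learned matrices, and keep the depth constant as $n\to\infty$.

### Motivation and Main Contributions

A designer can raise the order, untie the weights, add variables, or learn $\Phi$ itself. This leads to the question:

*What is the fastest convergence that all these choices allow together, and which order is needed to reach it?*

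Our contributions are as follows.

- We prove a lower bound for every depth and every measurement matrix (Theorem 1). It applies once the activations follow the support, which is the regime that defines the local convergence rate. We know of no earlier bound with a sharp exponent that holds for all matrices.
- We show that a tied second-order network attains this exponent (Theorem 2). No higher order, learned weight or learned measurement matrix improves it.
- For stationary networks with symmetric weights, we find the optimal rate at each order (Theorem 3). It is $2\rho/(1+\rho^2)$ at order one and $\rho$ at all higher orders.
- We extend the barrier to false positives and signal-dependent parameters (Theorem 4).
- We prove barriers for the whole nonlinear run from $x_0=0$ without false positives, including the exact minimax rate at a given coherence (Theorem 5).

## Related Work

### LISTA and the HNO Architecture

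A LISTA layer is $\mathcal G_t(x)=\eta_t(x+W_t(y-\Phi x))$, where $\eta_t$ acts coordinatewise. An HNO network of order $r$ is

$$x_{t+1}=\sum_{j=0}^{r-1}\Big[a_{t,j}x_{t-j}+b_{t,j}\big(\mathcal G_{t-j}(x_{t-j})-x_{t-j}\big)\Big],\qquad \sum_j a_{t,j}=1. \tag{2}$$

It is *tied* if $W_t=W$, and *stationary* if the scalar coefficients are also independent of $t$. The 2NO network of Kong et al. is the special case

$$x_{t+1}=(1-\alpha_t-\beta_t)x_t+\beta_tx_{t-1}+\alpha_t\mathcal G_t(x_t). \tag{3}$$

### Welch Bounds and Random Submatrices

The argument of Welch (1974) shows that if $W\Phi$ has unit diagonal, then

$$\sum_{i\ne j}(W\Phi)_{ij}^2\ge \frac{n(n-m)}{m}. \tag{4}$$

The generalized coherence $\mu(\Phi)$ is the minimum of $\max_{i\ne j}|(W\Phi)_{ij}|$ over such $W$. By (4), $\mu(\Phi)\ge\mu_0:=\sqrt{(n-m)/(m(n-1))}$, with equality for equiangular tight frames.

Haikin, Zamir, and Gavish (2017, 2018) observed that random subsets of these frames have the spectrum found by Wachter (1980). They extended (4) to the moments of random subsets up to order four.

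For a given spectrum, average-case optimality of the momentum method of Polyak (1964) is known (Scieur and Pedregosa 2020). The rate $\rho$ itself appears for orthogonal sketches in Lacotte and Pilanci (2020). Our upper bound uses these classical ideas. The new part is the lower bound over all matrices and all weights.

## Our Model of Unfolding Networks of Arbitrary Order

### From HNO to General Networks

We allow any number $k$ of variables in $\mathbb R^n$ per layer, with arbitrary matrices on all skip connections. For $t=1,\dots,T$, let

$$u_t=V_ty+\sum_{j<t}U_{t,j}g_j+v_t,\qquad g_t=\eta_t(u_t),\qquad \hat x=v+\sum_{t,a}w_{t,a}\,g_t^{(a)}. \tag{5}$$

Here $g_t=(g_t^{(1)},\dots,g_t^{(k)})\in\mathbb R^{kn}$, and the $w_{t,a}$ are scalars. The neuron $(t,a,i)$ *sits at coordinate* $i$ and may have its own activation. The offsets $v_t,v$ encode the starting values.

Every network (2) has this form with $k=1$, because $x_t$ is a scalar combination of the starting values and the earlier activation outputs. So do multi-variable networks such as unfolded ADMM for (1).

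### From Networks to Polynomials

Let $S$ be the support of $x_*$, let $z\in\{0,1\}^n$ be its indicator, and let $Z=\operatorname{diag}(z)$. Unmarked norms are Euclidean or spectral.

**Definition 1 (Regular neuron)** *Give each neuron two slopes $d(0),d(1)$ that do not depend on $S$. A neuron at coordinate $i$ is regular on a set of signals with support $S$ if, on that set, its input $u$ and output $g$ satisfy*

$$g=d(z_i)\,u+o \tag{6}$$

*for a constant offset $o$.*

For thresholding, $d(1)=1$ and $d(0)=0$. Hard and firm thresholding with small thresholds are regular near the solution. Soft thresholding is regular when there are no false positives and the inputs on $S$ stay beyond the threshold with the correct signs. This is the state reached in the convergence proofs of Chen et al. (2018) and Liu et al. (2019). Allowing $d(0)\ne0$ includes the divergence-free thresholding of OAMP (Ma and Ping 2017).

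The matrices and slopes are fixed before $S$ is drawn, but all offsets may depend on $S$. If every neuron is regular, then $\hat x=L(z)y+\text{const}$. The matrix $L(z)$ is defined by (5) and (6) for every $z$.

**Definition 2 (Error matrix)** *The error matrix on $S$ is $E_S=I-(L(z)\Phi)_{SS}$.*

To interpret it, fix a starting value and suppose that $x_*=\bar x+e$, with $e$ unknown and supported on $S$. Under regularity, $(x_*-\hat x)_S=E_Se+\text{const}$. If $e$ ranges over a ball of radius $\sigma$, the worst error is at least $\sigma\|E_S\|$. If $e$ has covariance $\sigma^2I_S$, the mean squared error is at least $\sigma^2\|E_S\|_F^2$. So $E_S$ limits the error reduction that any block of $T$ regular layers can guarantee.

**Lemma 1** *After setting $z_i=1$, row $i$ of $L(z)$ is a polynomial in $z$ of degree at most $T-1$.*

*Proof.* Each slope is affine in $z$, so by induction $\partial u_t/\partial y$ has degree at most $t-1$. Row $i$ of $L$ combines rows of these matrices with coefficients that depend only on $z_i$. ∎

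### The Optimal 2NO Network

Let $\delta=m/n$, let $0<p<\delta$, and define

$$\rho=\sqrt{\frac{p(1-\delta)}{\delta(1-p)}},\qquad \alpha=\frac1{\delta(1-p)}. \tag{7}$$

Choose $\rho'\in(\rho,1)$. In (3), use the pseudoinverse $W=\Phi^+$, the hard threshold $H_\theta(u)=u\mathbf 1\{|u|>\theta\}$, and

$$(\alpha_0,\beta_0)=(1,0),\quad(\alpha_1,\beta_1)=(\alpha,0),\quad(\alpha_t,\beta_t)=(\alpha,-\rho'^2)\ \text{ for } t\ge2. \tag{8}$$

## Theoretical Analysis

We first state the barrier and its sharpness, then its extensions, and finally the results from a zero start. All proofs are in the Appendix.

**Assumption 1** *We have $0<p<\delta<1$, and each coordinate belongs to $S$ independently with probability $p$.*

Write $\mathcal E_T=\mathbb E\|E_S\|_F^2/(pn)$ for the fraction of mean squared error left after $T$ layers.

**Theorem 1 (Welch Bound of Depth $T$)** *Under Assumption 1, for every $\Phi\in\mathbb R^{m\times n}$, every $T\ge1$ and every network (5),*

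$$\mathcal E_T\ \ge\ \Lambda_T:=\frac{\tau_T}{1+\tau_T},\qquad \tau_T=(1-p)\frac{(T-1)^{T-1}}{T^T}\rho^{2T}\ \ge\ \frac{1-p}{\mathrm eT}\,\rho^{2T},$$

*where $0^0=1$. The same holds for every $L(z)$ with the degree property in Lemma 1.*

For $T=1$, apply the theorem to all multiples of a matrix $W$ for which $W\Phi$ has unit diagonal. The result is exactly (4).

The proof evaluates the polynomial $L$ at a fictitious support. Its indicators equal $1$ on more than $m$ coordinates on average and are negative elsewhere, so their mean is still $p$. Rank forces a large error on this oversized support. Because the means agree, passing back to true supports costs only a ratio of variances for each layer. At the critical support size, that ratio is $\rho^{-2}$.

The bound is not an effect of rare oversized supports.

**Corollary 1 (At Most $s$ Nonzeros)** *Let $s\le m<n$, $0<\varepsilon<1$ and $1\le T\le\varepsilon^2s/10$. Put $p=(1-\varepsilon)s/n$. For every $\Phi$ and every network (5), some $S$ with $|S|\le s$ has $\|E_S\|^2\ge(1-\varepsilon)\Lambda_T/2$.*

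In Theorems 2–4, Assumption 1 holds with $p$ and $\delta$ fixed. Constants $C$ depend only on the parameters declared fixed.

**Theorem 2 (Order Two Attains the Barrier)** *Fix $\rho'\in(\rho,1)$, and let $\Phi$ have independent standard Gaussian entries. With probability at least $1-C\mathrm e^{-n/C}$ over $\Phi$ and $S$, network (8) has $\|E_S\|\le C\rho'^T$ for all $T$. On this event,*

$$\|x_T-x_*\|\le C\rho'^T\|x_0-x_*\|$$

*whenever $\min_{i\in S}|[x_*]_i|\ge2\theta$, $x_0$ is supported on $S$, and $\|x_0-x_*\|<\theta/C$. Moreover, if $T\to\infty$ and $T/n\to0$, then*

$$\Big(\inf_{\Phi}\ \inf_{\text{networks (5)}}\mathcal E_T\Big)^{1/(2T)}\longrightarrow\ \rho.$$

Any convergent recovery method, followed by one thresholding step, supplies such an $x_0$.

Next, consider a stationary thresholding network (2) and put $A=W\Phi$. In the regular regime, its error on $S$ obeys the following recursion, up to offsets:

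$$e_{t+1}=\sum_{j<r}(a_jI-b_jA_{SS})e_{t-j}. \tag{9}$$

**Theorem 3 (Order Hierarchy)** *Fix $r$, $K$ and $\varepsilon>0$. Let $\Phi$ and $W$ be any matrices such that $A$ is symmetric, and suppose $\|A\|,|a_j|,|b_j|\le K$. With probability at least $1-C\mathrm e^{-n/C}$ over $S$, the spectral radius of (9) is at least $\rho_r-\varepsilon$, where*

$$\rho_1=\frac{2\rho}{1+\rho^2},\qquad \rho_2=\rho_3=\dots=\rho.$$

*If $p+\delta\le1$, then Gaussian $\Phi$ with $W=\Phi^+$ attains each $\rho_r$ to within $\varepsilon$, with the same probability bound.*

Since $1-\rho_1=(1-\rho)^2/(1+\rho^2)$, order two needs about the square root of the number of layers per digit of accuracy when $p$ is near $\delta$. For very sparse signals, it only halves the factor. This separation concerns stationary networks. A first-order network can imitate momentum locally through Chebyshev step sizes (Takabe and Wadayama 2020), but it remains subject to Theorem 1.

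Practical networks make some activation errors, and they may compute step sizes or thresholds from the data. The next result lets an adversary who knows $x_*$ control both.

**Theorem 4 (False Positives and Adaptive Parameters)** *Fix $T$, $K$ and $\varepsilon>0$, and let $k,\|\Phi\|\le K$. Let all weights, slopes and offsets be affine functions of $\omega\in[-1,1]^K$, with the weights and slopes bounded by $K$ in norm. Let $x_*=\bar x_S+\sigma Z\zeta$, where $\bar x_S$ is any vector supported on and determined by $S$, and $\zeta\sim N(0,I)$ is independent of $S$. With probability at least $1-C\mathrm e^{-n/C}$,*

$$\|\hat x-x_*\|^2\ge(\Lambda_T-\varepsilon)\sigma^2pn$$

*holds simultaneously for all $\omega$ and all ways of overwriting the outputs of at most $n/C$ neurons, with the other neurons obeying (6).*

Products of bounded HNO coefficients can be treated as further coordinates of $\omega$. Thus all the scalar coefficients in (2) may depend on the signal.

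Finally, we drop regularity and turn to the usual worst-case class $\mathcal X(B,s)=\{x:\|x\|_\infty\le B,\ \|x\|_0\le s\}$.

**Assumption 2** *In (5), $v_t=v=0$. Each activation vanishes exactly on an interval $[-\theta,\theta]$, where $\theta$ may depend on the neuron. For every $x_*\in\mathcal X(B,s)$, all neurons sitting outside the support output zero.*

**Theorem 5 (Barrier from a Zero Start)** *Let $R_T=\sup_{x_*\in\mathcal X(B,s)}\|\hat x-x_*\|$.*

*(a) Let $1\le s\le\sqrt{n-1}$. For every $\Phi$ and every network satisfying Assumption 2,*

$$R_T\ge B\Big(\frac{s\mu_0}{1+s\mu_0}\Big)^T.$$

*(b) Let $\mu=\mu(\Phi)$ satisfy $(2s-1)\mu<1$, and put $\rho_*=s\mu/(1-(s-1)\mu)$. A tied first-order hard-thresholding network satisfies Assumption 2 and has $R_T\le2sB\rho_*^T$.*

*(c) If $1/\mu$ is an integer larger than $2s-1$, there is a matrix with $\mu(\Phi)=\mu$ on which every network satisfying Assumption 2 has $R_T\ge B\rho_*^T$.*

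On equiangular tight frames, (a) and (b) show that the optimal factor is $s\mu_0(1+O(s\mu_0))$. Parts (b) and (c) give the exact minimax factor. With $c=(2s-1)\mu$, it is

$$\rho_*=\frac{c+\mu}{2-c+\mu}>\frac{c}{2-c}>c^2.$$

So no order squares the factor $c$ in this class. The factor is close to $c^2$ when $c$ is near $1$ and $\mu$ is small. The hypotheses of Kong et al. (2022, Theorem 2) also force their factor to be at least $1/(1+\mu)$. That theorem allows false positives, and we make no claim about its validity.

## Numerical Illustration

We ran no experiments. Table 1 evaluates the formulas at $\delta=1/2$, the ratio in the synthetic experiments of Kong et al.

| $p$ | Order one, $\rho_1$ | $\rho_1^2$ | Every order $r\ge2$, $\rho$ |
|---|---|---|---|
| 0.01 | 0.199 | 0.040 | 0.101 |
| 0.10 | 0.600 | 0.360 | 0.333 |
| 0.40 | 0.980 | 0.960 | 0.816 |

Table 1: Optimal local contraction factors from Theorem 3.

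At the customary benchmark value $p=0.1$, the gain from order two happens to be almost a square. It is smaller than a square for much sparser signals and larger for denser ones.

## Conclusion and Further Work

We determined the optimal local convergence exponent of deep unfolding over all orders, weights and measurement matrices. A tied two-step network attains it, which gives unfolding a counterpart of the order barrier of Dahlquist (1963). We also found the exact minimax rate from a zero start without false positives.

Our bounds do not cover networks in which a large share of the neurons is irregular and false positives occur. It also remains open whether the factor $1/T$ in Theorem 1 can be removed for fixed $p<\delta$, and whether nonsymmetric weights can beat $\rho_1$ in a stationary first-order network.

## References

Barthe, F. 1998. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134.

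Celentano, M.; Montanari, A.; and Wu, Y. 2020. The estimation error of general first order methods. In *COLT*.

Chandrasekaran, V.; Recht, B.; Parrilo, P.; and Willsky, A. 2012. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12.

Chen, X.; Liu, J.; Wang, Z.; and Yin, W. 2018. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. In *NeurIPS*.

Chen, X.; Liu, J.; Wang, Z.; and Yin, W. 2021. Hyperparameter tuning is all you need for LISTA. In *NeurIPS*.

Dahlquist, G. 1963. A special stability problem for linear multistep methods. *BIT*, 3.

Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65.

Gordon, Y. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*.

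Gregor, K.; and LeCun, Y. 2010. Learning fast approximations of sparse coding. In *ICML*.

Haikin, M.; Zamir, R.; and Gavish, M. 2017. Random subsets of structured deterministic frames have MANOVA spectra. *PNAS*, 114.

Haikin, M.; Zamir, R.; and Gavish, M. 2018. Frame moments and Welch bound with erasures. In *ISIT*.

Kong, L.; Sun, W.; Shang, F.; Liu, Y.; and Liu, H. 2022. HNO: High-order numerical architecture for ODE-inspired deep unfolding networks. In *AAAI*.

Lacotte, J.; and Pilanci, M. 2020. Optimal randomized first-order methods for least-squares problems. In *ICML*.

Laurent, B.; and Massart, P. 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28.

Liu, J.; Chen, X.; Wang, Z.; and Yin, W. 2019. ALISTA: Analytic weights are as good as learned weights in LISTA. In *ICLR*.

Ma, J.; and Ping, L. 2017. Orthogonal AMP. *IEEE Access*, 5.

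McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

Minsky, M.; and Papert, S. 1969. *Perceptrons*. MIT Press.

Montanari, A.; and Wu, Y. 2022. Statistically optimal first order algorithms: A proof via orthogonalization. *arXiv:2201.05101*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Polyak, B. T. 1964. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4.

Scieur, D.; and Pedregosa, F. 2020. Universal average-case optimality of Polyak momentum. In *ICML*.

Takabe, S.; and Wadayama, T. 2020. Theoretical interpretation of learned step size in deep-unfolded gradient descent. *arXiv:2001.05142*.

Takeuchi, K. 2021. On the convergence of orthogonal/vector AMP: Long-memory message-passing strategy. *arXiv:2111.05522*.

Wachter, K. W. 1980. The limiting empirical measure of multiple discriminant ratios. *Annals of Statistics*, 8.

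Welch, L. 1974. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20.

Wu, K.; Guo, Y.; Li, Z.; and Zhang, C. 2020. Sparse coding with gated learned ISTA. In *ICLR*.

## Appendix

### Proof of Theorem 1

**Step 1: extension to real arguments.** Let $\ell_i$ be row $i$ of $L$ with $z_i=1$. Make it multilinear using $z_j^2=z_j$, and regard it as a polynomial on $\mathbb R^n$. With $\phi_j$ the columns of $\Phi$, put

$$H_{ij}(\xi)=\langle\ell_i(\xi),\phi_j\rangle,\qquad h=\frac1n\sum_iH_{ii}(p,\dots,p),\qquad N=H-hI.$$

The matrix $H(\xi)$ has rank at most $m$ for every $\xi\in\mathbb R^n$, and $E_S=I-H(z)_{SS}$. The entry $N_{ii}$ is multilinear and does not involve $z_i$, so $\mathbb E\operatorname{tr}N(z)_{SS}=0$. Therefore

$$\mathcal E_T=(1-h)^2+\frac{\mathbb E\|N(z)_{SS}\|_F^2}{pn}. \tag{10}$$

**Step 2: the fictitious support.** Fix $q\in(\delta,1)$. Let $\xi_1,\dots,\xi_n$ be independent, each equal to $1$ with probability $q$ and to $(p-q)/(1-q)$ otherwise. Let $R=\{i:\xi_i=1\}$. Then

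$$\mathbb E\xi_i=p,\qquad \frac{\operatorname{Var}\xi_i}{\operatorname{Var}z_i}=\frac{q(1-p)}{p(1-q)}=:\gamma>1.$$

Expand a multilinear polynomial in the biased Fourier basis (O'Donnell 2014) as $f(x)=\sum_Jf_J\prod_{j\in J}(x_j-p)$. The terms are orthogonal under both laws. Hence, if $\deg f\le T-1$,

$$\mathbb Ef(\xi)^2=\sum_Jf_J^2(\operatorname{Var}\xi_1)^{|J|}\le\gamma^{T-1}\,\mathbb Ef(z)^2.$$

Apply this to $N_{ij}$ with variables $i$ and $j$ set to $1$. The probability that $i,j\in R$ is at most $(q/p)^2$ times the probability that $i,j\in S$, also when $i=j$. Summing over $i,j$ gives

$$\mathbb E\|N(\xi)_{RR}\|_F^2\le(q/p)^2\gamma^{T-1}\,\mathbb E\|N(z)_{SS}\|_F^2. \tag{11}$$

**Step 3: the rank bound.** Since $\mathbb E\xi_j=p$, we have $\mathbb E\operatorname{tr}H(\xi)_{RR}=qnh$. A square matrix $X$ of rank at most $m$ satisfies $(\operatorname{tr}X)^2\le m\|X\|_F^2$. By Jensen's inequality,

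$$\mathbb E\|N(\xi)_{RR}\|_F^2=\mathbb E\|H(\xi)_{RR}\|_F^2-qnh^2\ge q^2nh^2\Big(\frac1\delta-\frac1q\Big). \tag{12}$$

**Step 4: optimization.** For $\vartheta\in(0,1)$, choose $q$ by $1/q-1=\vartheta(1/\delta-1)$. Then

$$\gamma^{-1}=\vartheta\rho^2,\qquad p\Big(\frac1\delta-\frac1q\Big)=(1-\vartheta)(1-p)\rho^2.$$

Equations (10)–(12) give

$$\mathcal E_T\ge(1-h)^2+h^2(1-p)(1-\vartheta)\vartheta^{T-1}\rho^{2T}.$$

Letting $\vartheta\to1-1/T$ yields $\mathcal E_T\ge(1-h)^2+h^2\tau_T\ge\tau_T/(1+\tau_T)$. ∎

### Proof of Corollary 1

Let $M=\max_{|S|\le s}\|E_S\|^2$ and $d=2T$. Let $Q(j)$ be the average of $\|E_S\|_F^2$ over sets of size $j$.

We use the symmetrization of Minsky and Papert (1969). The function $\|E_S\|_F^2$ has degree at most $d$ in $z$. A multilinear monomial of degree $l$ averages to $\binom jl/\binom nl$. So $Q$ is a polynomial of degree at most $d$, and $0\le Q(j)\le sM$ for integers $0\le j\le s$.

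Interpolate $Q$ at $0,b,\dots,db$, where $b=\lfloor s/d\rfloor\ge s/(2d)$. For $j>s$, Lagrange's formula and $d\le\varepsilon s$ give

$$Q(j)\le sM\frac{(2j/b)^d}{d!}\le sM\Big(\frac{4\mathrm ej}s\Big)^d\le sM(4\mathrm e)^d\mathrm e^{\varepsilon(j-s)}.$$

Under Assumption 1 with $pn=(1-\varepsilon)s$,

$$\mathbb E\,\mathrm e^{\varepsilon(|S|-s)}\le\exp\big(s((1-\varepsilon)\mathrm e^\varepsilon-1)\big)\le\mathrm e^{-\varepsilon^2s/2}.$$

Also $(4\mathrm e)^d\le\mathrm e^{5T}\le\mathrm e^{\varepsilon^2s/2}$. Theorem 1 now gives $(1-\varepsilon)s\Lambda_T\le\mathbb EQ(|S|)\le2sM$. ∎

### Proof of Theorem 2

Let $P=\Phi^+\Phi$ and

$$\lambda_\pm(p,\delta)=\big(\sqrt{\delta(1-p)}\pm\sqrt{p(1-\delta)}\big)^2.$$

Then $\alpha\lambda_\pm=(1\pm\rho)^2$. These are the edges of Wachter's law. We derive the tail bound that we need.

**Lemma 2** *Fix $\varepsilon>0$. With probability at least $1-C\mathrm e^{-n/C}$, every eigenvalue of $P_{SS}$ other than $1$ lies in $[\lambda_--\varepsilon,\lambda_++\varepsilon]$. If $p+\delta\le1$, no exception is needed.*

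*Proof.* We use Gordon's theorem (Gordon 1988; Chandrasekaran et al. 2012). Let $\Omega$ be a closed set of unit vectors with Gaussian width $w\le\sqrt{m-1}$. Then $\ker\Phi$ meets $\Omega$ with probability at most $\exp(-(\sqrt{m-1}-w)^2/2)$.

Fix $p'<\delta$ and a set $J$ with $|J|\le p'n$. Write $p'=\sin^2\varphi$ and $\delta=\sin^2\psi$, so that $\lambda_-(p',\delta)=\sin^2(\psi-\varphi)$. Take $0<\chi<\psi-\varphi$.

Suppose $\lambda_{\min}(P_{JJ})\le\sin^2\chi$. Project a minimizing eigenvector onto $\ker\Phi$ and normalize it. This gives a kernel vector in $\Omega=\{x:\|x\|=1,\ \|x_J\|\ge\cos\chi\}$. The width of $\Omega$ is

$$\mathbb E\max_{0\le\vartheta\le\chi}\big(\|\zeta_J\|\cos\vartheta+\|\zeta_{J^c}\|\sin\vartheta\big)\le\sqrt n\sin(\varphi+\chi)+2.$$

Since $\sqrt m=\sqrt n\sin\psi$, this event is exponentially unlikely. The ratio $|S|/n$ concentrates exponentially at $p$, so the lower edge follows by continuity.

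For the upper edge, note that $1-\lambda_+(p,\delta)=\lambda_-(p,1-\delta)=\lambda_-(1-p,\delta)$.

- If $p+\delta<1$, apply the lower edge to $I-P$, which is a uniformly random projection of rank $n-m$.
- If $p+\delta=1$, then $\lambda_+=1$.
- If $p+\delta>1$, apply the lower edge to $S^c$. If $P_{SS}x=\lambda x$ with $x\ne0$ and $0<\lambda<1$, then $P^2=P$ shows that $P_{S^cS}x$ is an eigenvector of $P_{S^cS^c}$ with eigenvalue $1-\lambda$. ∎

The error matrix of (8) is $f_T(P_{SS})$, where $f_1=1-\lambda$, $f_2=(1-\alpha\lambda)f_1$, and

$$f_{t+1}=(1+\rho'^2-\alpha\lambda)f_t-\rho'^2f_{t-1}\qquad(t\ge2).$$

All of these polynomials vanish at $\lambda=1$. For small $\varepsilon$, every other eigenvalue in Lemma 2 satisfies $1+\rho'^2-\alpha\lambda=2\rho'\cos\vartheta$, with $\sin\vartheta$ bounded away from zero. Then

$$f_t(\lambda)=(1-\lambda)\rho'^{\,t-1}\,\frac{\sin t\vartheta-\rho'\sin(t-1)\vartheta}{\sin\vartheta}.$$

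So $\|f_t(P_{SS})\|\le C\rho'^t$, and we may take $C\ge1$.

In the actual network, the input of the threshold is $x_*+(I-P)(x_t-x_*)$. By induction, it is at distance less than $\theta$ from $x_*$. The threshold therefore keeps exactly the coordinates in $S$, and $x_t-x_*=f_t(P_{SS})(x_0-x_*)$ on $S$.

Finally, $|f_T|\le(\alpha+3)^T$ on $[0,1]$. Averaging over $\Phi$ gives

$$\mathbb E_\Phi\mathcal E_T\le C\rho'^{2T}+C\mathrm e^{-n/C}(\alpha+3)^{2T}.$$

The second term is negligible when $T/n\to0$. Letting $\rho'\downarrow\rho$ and using Theorem 1 proves the limit. ∎

### A Concentration Lemma

**Lemma 3** *Fix $K'$ and $\varepsilon>0$. Let $F(z)$ be a sum of at most $K'$ products, each with at most $K'$ factors of norm at most $K'$. Suppose each factor is either constant, or diagonal with at most $K'$ entries depending on any one $z_j$. Then $\|F\|_F^2\ge\mathbb E\|F\|_F^2-\varepsilon n$ with probability at least $1-\mathrm e^{-n/C}$.*

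*Proof.* Flipping one $z_j$ replaces $F$ by a matrix $F'$ such that $F-F'$ has bounded rank and norm. With $\|\cdot\|_*$ the nuclear norm,

$$\big|\|F\|_F^2-\|F'\|_F^2\big|\le\|F-F'\|_*\,\|F+F'\|\le C_1.$$

The bounded differences inequality (McDiarmid 1989) bounds the failure probability by $\exp(-2\varepsilon^2n/C_1^2)$. ∎

### Proof of Theorem 3

Let $f$ be a fixed polynomial of degree at most $T$ with bounded coefficients and $f(0)=1$. Since $(A_{SS})^j=((AZ)^{j-1}W\Phi)_{SS}$, Theorem 1 applies to $E_S=f(A_{SS})$. By Lemma 3, except with exponentially small probability,

$$\max_{\lambda\in\operatorname{spec}A_{SS}}f(\lambda)^2\ \ge\ \frac{\|f(A_{SS})\|_F^2}{n}\ \ge\ \frac{p\Lambda_T}2. \tag{13}$$

Fix $0<\varrho<\varrho'<\rho$.

**Any order.** Define $f_0=\dots=f_{1-r}=1$ and $f_{t+1}=\sum_j(a_j-b_j\lambda)f_{t-j}$. Then $\deg f_T\le T$ and $f_T(0)=1$.

Suppose that (9) has spectral radius at most $\varrho$. For each eigenvalue $\lambda$ of $A_{SS}$, the scalar recursion then has a companion matrix of spectral radius at most $\varrho$. Such $r\times r$ companion matrices form a compact set. Cauchy's formula on the circle of radius $\varrho'$ gives $|f_T(\lambda)|\le C_2\varrho'^T$, where $C_2$ depends only on $r,\varrho,\varrho'$. Since $\Lambda_T^{1/(2T)}\to\rho$, this contradicts (13) for a large fixed $T$.

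**Order one.** Suppose that $\|I-b_0A_{SS}\|\le\sigma:=2\varrho/(1+\varrho^2)$. With $\mathrm{Ch}_T$ the Chebyshev polynomial, take

$$f(\lambda)=\mathrm{Ch}_T\big((1-b_0\lambda)/\sigma\big)\big/\mathrm{Ch}_T(1/\sigma).$$

Then $|f|\le2\varrho^T$ on the spectrum, which again contradicts (13). Taking $\varrho$ close to $\rho$ proves both lower bounds.

**Attainment.** Use Lemma 2. At order one, take $b_0=\alpha/(1+\rho^2)$. At higher orders, take the stationary coefficients in (8), whose characteristic roots have modulus $\rho'$, and set the remaining coefficients to zero. ∎

### Proof of Theorem 4

By scaling, assume $\sigma=1$. Let $J$ be the set of overwritten neurons, with $|J|\le\kappa n$. We choose $\kappa$ at the end, and the constants $C_i$ do not depend on it.

Write each overwritten output as its value in (6) plus a free correction. Expand (5) into monomials in $\omega$. The number of monomials is bounded. The coefficient of each monomial is affine in $\zeta$ and in the $|J|$ corrections. Collecting the constant terms and the correction directions gives

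$$Z(x_*-\hat x)\in F_\omega(z)\zeta+\mathcal V,\qquad F_\omega(z)=Z(I-L_\omega(z)\Phi)Z.$$

The subspace $\mathcal V$ depends only on $(S,J)$, and $\dim\mathcal V\le C_1(1+\kappa n)$. If $\Pi$ projects onto $\mathcal V^\perp$, then

$$\|\hat x-x_*\|\ge\|\Pi F_\omega\zeta\|.$$

Fix $\omega$. Theorem 1 and Lemma 3 give $\|F_\omega\|_F^2\ge(\Lambda_T-\varepsilon/4)pn$, except with exponentially small probability. Since $\|F_\omega\|\le C_2$, the projection removes at most $C_2^2\dim\mathcal V$ from this quantity. That loss is at most $\varepsilon pn/4$ for small $\kappa$ and large $n$.

For $\Sigma\succeq0$, Laurent and Massart (2000) give

$$\Pr\big(\zeta^\top\Sigma\zeta\le\operatorname{tr}\Sigma-2\|\Sigma\|_F\sqrt x\big)\le\mathrm e^{-x}.$$

Apply this with $\Sigma=F_\omega^\top\Pi F_\omega$, which has $\|\Sigma\|_F\le C_2^2\sqrt n$. For each such $S$ and each fixed $J$, we obtain $\|\Pi F_\omega\zeta\|^2\ge(\Lambda_T-3\varepsilon/4)pn$, except with probability $\mathrm e^{-n/C_3}$.

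There are at most $KTn$ neurons, so for small $\kappa$ there are at most $\mathrm e^{n/(2C_3)}$ sets $J$. Take a union bound over these sets and over a finite net of values of $\omega$.

The map $\omega\mapsto F_\omega$ is $C_4$-Lipschitz in spectral norm. Also $\|\zeta\|^2\le2n$, except with exponentially small probability. So a net whose size is independent of $n$ extends the bound to all $\omega$, with a further loss of $\varepsilon pn/4$. Small $n$ is absorbed into $C$. ∎

### Proof of Theorem 5

Call a signal *$t$-silent* if it produces $g_1=\dots=g_t=0$. For such a signal, $u_{t+1}=V_{t+1}\Phi x_*$. A $T$-silent signal has output zero, so its norm is a lower bound for $R_T$.

**Part (a).** We first rescale the columns by the method of Barthe (1998) and Forster (2002). Choose a nonempty column set $J$ that minimizes $\delta'=\operatorname{rank}(\Phi_J)/|J|$. Then $\delta'\le m/n$. If $\delta'=0$, there is a zero column and $R_T\ge B$. Otherwise, work in the span of $\Phi_J$ and define

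$$\Psi(x)=\log\det\sum_{i\in J}\mathrm e^{x_i}\phi_i\phi_i^\top-\delta'\sum_{i\in J}x_i.$$

Sort the $x_i$ in decreasing order and choose a basis greedily. It contains at least $\delta'l$ of the first $l$ columns, with equality for $l=|J|$. By summation by parts, the sum of $x_i$ over this basis is at least $\delta'\sum_ix_i$. The Cauchy–Binet formula then shows that $\Psi$ is bounded below. Hence its gradient takes arbitrarily small values.

The partial derivatives of $\Psi$ are the leverage scores of the rescaled columns, minus $\delta'$. So for any $\bar\delta\in(m/n,1)$ there are weights $a_i\ge0$, zero outside $J$ and with $\max_ia_i=1$, such that all leverage scores of $\Phi\operatorname{diag}(a)$ are at most $\bar\delta$. Every $w$ in the row space of this matrix satisfies $w_j^2\le\bar\delta\|w\|^2$ for all $j$.

Let $\Sigma_j(w)$ be the sum of the $s$ largest values $|w_i|$ with $i\ne j$, and let $b$ be the smallest of these. Clipping the entries at $b$ gives

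$$\Big(\sum_{i\ne j}w_i^2\Big)^{1/2}\le\sqrt{n-1}\,b+\Sigma_j(w)-sb\le\frac{\sqrt{n-1}}s\,\Sigma_j(w).$$

Thus $\nu|w_j|\le\Sigma_j(w)$, where $\nu=s\sqrt{(1-\bar\delta)/(\bar\delta(n-1))}$.

Put $\varrho=\nu/(1+\nu)$. We claim that every $s$-sparse signal with $|x_i|\le B\varrho^ta_i$ for all $i$ is $t$-silent. This is trivial for $t=0$. Assume it for $t$.

Take a neuron in layer $t+1$ at coordinate $j$, with threshold $\theta$. Let $w$ be its row of $V_{t+1}\Phi\operatorname{diag}(a)$. Applying Assumption 2 to the signals in the claim that have $x_j=0$ gives $B\varrho^t\Sigma_j(w)\le\theta$. For a signal in the claim at level $t+1$, the input of this neuron has modulus at most

$$B\varrho^{t+1}\big(|w_j|+\Sigma_j(w)\big)\le\varrho(1/\nu+1)\theta=\theta.$$

This proves the claim, so $R_T\ge B\varrho^T$. Now let $\bar\delta\downarrow m/n$.

**Part (b).** Let $W$ attain $\mu(\Phi)$. Put $M=I-W\Phi$, $\kappa=(s-1)\mu<1/2$, and $\theta_t=B\rho_*^{t+1}$ for $t\ge-1$. Starting from $x_0=0$, run

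$$x_{t+1}=H_{\theta_t}\big(x_t+W(y-\Phi x_t)\big)=H_{\theta_t}(x_*+Me_t),\qquad e_t=x_t-x_*.$$

Assume inductively that $e_0,\dots,e_T$ are supported on $S$. For $i\in S$, let $t_i$ be the last step $t<T$ at which the threshold sets coordinate $i$ to zero. Put $t_i=-1$ if there is no such step. Define

$$\bar e_{t,i}=\max_{t\le t'\le T}|e_{t',i}|,\qquad N_t=\sum_{i\in S}\bar e_{t,i},\qquad \sigma_{t,i}=\mu(N_t-\bar e_{t,i}).$$

Then $|[Me_{t'}]_i|\le\sigma_{t,i}$ for $t\le t'\le T$, and $\sum_i\sigma_{t,i}\le\kappa N_t$.

A coordinate that is kept at a step $t'\ge t$ has error at most $\sigma_{t,i}$. If it is set to zero, then $t_i\ge t$, and its error is $|[x_*]_i|\le\theta_{t_i}+\sigma_{t,i}$. Using also $|[x_*]_i|\le\theta_{-1}$, we obtain

$$\bar e_{t+1,i}\le\sigma_{t,i}+\theta_{t_i}\mathbf 1\{t\le t_i\},\qquad \bar e_{0,i}\le\sigma_{0,i}+\theta_{t_i}.$$

Sum over $i$ and solve the recursion. Since $\kappa\le\rho_*$,

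$$\|e_T\|_1=N_T\le\frac1{1-\kappa}\sum_{i\in S}\kappa^{T-1-t_i}\theta_{t_i}\le\frac{sB\rho_*^T}{1-\kappa}.$$

Outside $S$, the next inputs have modulus at most $\mu N_T\le\theta_T$. So $e_{T+1}$ is supported on $S$, and the induction is complete.

**Part (c).** Let the columns of $\Phi$ be the $n=1+1/\mu$ unit vertices of a regular simplex in $\mathbb R^{n-1}$. They sum to zero and have pairwise inner products $-\mu$. By (4), $\mu(\Phi)=\mu$. Also $n>2s$ and $\rho_*=s/(n-s)$.

We claim that $a\mathbf 1_S$ is $t$-silent whenever $|S|=s$ and $|a|\le B\rho_*^t$. This is trivial for $t=0$. Assume it for $t$.

Take a neuron in layer $t+1$ at coordinate $j$, with threshold $\theta$ and row $w$ of $V_{t+1}\Phi$. Assumption 2 gives $B\rho_*^t|\langle w,\mathbf 1_{S'}\rangle|\le\theta$ for every set $S'$ of size $s$ that avoids $j$. This handles the case $j\notin S$.

If $j\in S$, use $\langle w,\mathbf 1\rangle=0$ to write

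$$\langle w,\mathbf 1_S\rangle=-\frac{n-s}s\ \operatorname*{avg}_{S'\subseteq S^c,\ |S'|=s}\langle w,\mathbf 1_{S'}\rangle.$$

Every $S'$ in this average avoids $j$, so $B\rho_*^{t+1}|\langle w,\mathbf 1_S\rangle|\le\theta$. The claim follows, and $R_T\ge\sqrt s\,B\rho_*^T$. ∎
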